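# Exact conditions for the convergence of inertial-like proximal point methods for null point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang and Zhang proposed the iteration $x_{n+1}=J^A_{\tau_n}(I-\tau_nB)(x_{n-1}+\theta_n(x_n-x_{n-1}))$ for a maximal monotone $A$ and a $\gamma$-cocoercive $B$, with steps bounded away from $0$ and $2\gamma$. We show that, in three broad parameter regimes, weak convergence for all solvable problems is equivalent to
$$\sum\theta_n=\infty,\qquad \sum\tau_n^2=\infty,\qquad \sum\tau_n(2\gamma-\theta_{n+1}\tau_n)=\infty .$$
The first regime allows arbitrary steps in $(0,2\gamma]$, the second allows extrapolation, and the third allows arbitrary $\theta_n\in[0,1]$. In particular, the Brézis–Lions condition $\sum\tau_n^2=\infty$ is exact for the inertial proximal algorithm of Alvarez and Attouch when the inertia is uniformly smaller than $1/3$. An example in $\ell^2$ shows that the regularity assumption of the third regime cannot be omitted. We also give an exact criterion for strong convergence of the minimum-norm variant.

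*Mathematics Subject Classification:* 47H05; 47J25; 65K15.

*Keywords:* null point problem; inertial-like method; vanishing step sizes; necessary and sufficient conditions.

## 1. Introduction

We work in a real Hilbert space $H$ with two operators.

(1) The operator $A:H\to2^H$ is *maximal monotone*, with resolvent $J_\tau^A=(I+\tau A)^{-1}$.

(2) The operator $B:H\to H$ is *$\gamma$-cocoercive*: $\langle Bx-By,x-y\rangle\ge\gamma\|Bx-By\|^2$ for all $x,y$, where $\gamma>0$.

With $M=A+B$, the *null point problem* asks for an element of $\Omega=\{x:0\in Mx\}$. Write $T_\tau=J^A_\tau(I-\tau B)$. We use two standard facts [3].

**Fact 1.** $M$ is maximal monotone. Thus $\Omega$ is closed and convex, and $q_n\rightharpoonup q$, $g_n\in Mq_n$, $g_n\to0$ imply $q\in\Omega$.

**Fact 2.** For $0<\tau\le2\gamma$, the map $T_\tau$ is nonexpansive and its fixed point set is $\Omega$.

For the forward–backward method $x_{n+1}=T_{\tau_n}x_n$, sharp step conditions are classical in two cases. If $B=0$, the condition is $\sum\tau_n^2=\infty$ (Brézis and Lions [4]). If $A=0$, it is $\sum\tau_n(2\gamma-\tau_n)=\infty$ (Groetsch [7], Reich [15]).

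Adding one step of memory gives
$$w_n=x_{n-1}+\theta_n(x_n-x_{n-1}),\qquad x_{n+1}=T_{\tau_n}w_n. \tag{1.1}$$
For $B=0$ and $\theta_n\ge1$ this is the method of Alvarez and Attouch [1]. They proved weak convergence, with no hypothesis on the iterates, when $\{\theta_n\}$ is nondecreasing, $\sup\theta_n<4/3$ and $\inf\tau_n>0$. Forward–backward versions are due to Lorenz and Pock [11], Attouch and Cabot [2], and Maulén, Fierro and Peypouquet [12]. The assumption $\inf\tau_n>0$ is still made in [12, §4.3] and in the recent paper [10]. Khatibzadeh and Ranjbar [9] gave sufficient conditions that extend results of [4] to an inexact inertial proximal method.

For $\theta_n\in[0,1]$, (1.1) is a mean value iteration in the sense of Combettes and Glaudin [5]. Their general convergence theorem assumes that weak cluster points are solutions, which is the difficult point when the steps vanish. Tang and Zhang [16, Theorem 3.1] call (1.1) *inertial-like* and assert weak convergence for all $\theta_n\in[0,1]$ and $\tau_n\in(\epsilon,2\gamma-\epsilon)$. That statement needs a correction: for $A=B=0$ and $\theta_n\equiv0$ the iterates are $x_0,x_1,x_0,x_1,\dots$

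**Question 1.1.** Which sequences $\{\theta_n\}$ and $\{\tau_n\}$ make (1.1) converge for every solvable problem?

Theorem 3.2 answers this question in three regimes by one criterion, which combines the two classical conditions. We know of no earlier necessary and sufficient step condition for (1.1) with non-vanishing inertia. The argument of [4] relies on the decrease of the residuals, a property that the memory term destroys. We instead compare the iterates with memoryless orbits restarted at well-chosen indices, in the spirit of the almost-orbits of Miyadera and Kobayasi [13].

Section 2 contains the lemmas and Section 3 the convergence theorems. Applications and examples follow in Sections 4 and 5.

## 2. Preliminaries

The set of weak sequential cluster points of $\{y_n\}$ is denoted by $\omega_w(y_n)$.

**Lemma 2.1** (Opial [14]). *If $\Omega\ne\emptyset$, $\lim\|y_n-z\|$ exists for each $z\in\Omega$, and $\omega_w(y_n)\subset\Omega$, then $\{y_n\}$ converges weakly to a point of $\Omega$.*

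**Lemma 2.2** (Debrunner and Flor [6], with Zorn's lemma). *If $D\subset\mathbb R^d$ is nonempty, compact and convex, then every monotone subset of $\mathbb R^d\times D$ extends to a monotone subset of $\mathbb R^d\times D$ with domain $\mathbb R^d$.*

**Lemma 2.3.** *Let $0<\tau\le2\gamma$, $x=T_\tau w$ and $v=(w-x)/\tau$, so that $v-Bw\in Ax$.*

(i) *If $u-Bq\in Aq'$, then $\langle v-u,x-q'\rangle\ge-\frac1{4\gamma}\|(w-x)-(q-q')\|^2$.*

(ii) *The vector $g=v+Bx-Bw\in Mx$ satisfies $\|g\|^2\le\|v\|^2-(2\gamma/\tau-1)\|g-v\|^2$.*

(iii) *$\|T_\sigma w-T_\tau w\|\le|\sigma-\tau|\,\|v\|$ for all $\sigma>0$.*

*Proof.* (i) Put $b=Bw-Bq$. The left side is at least $\langle b,x-q'\rangle\ge\gamma\|b\|^2-\langle b,(w-x)-(q-q')\rangle$. Minimize over $b$.

(ii) Cocoercivity gives $-\tau\langle g-v,v\rangle\ge\gamma\|g-v\|^2$. Expand $\|v+(g-v)\|^2$.

(iii) We have $x=J^A_\sigma(x+\sigma v-\sigma Bw)$ and $T_\sigma w=J^A_\sigma(x+\tau v-\sigma Bw)$. ∎

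Let $h_n\in[0,2\gamma]$ and $g_N\in Mq_N$. The *orbit with steps $h_n$* starting from $(q_N,g_N)$ is defined for $n\ge N$ as follows. If $h_n>0$, put $q_{n+1}=T_{h_n}q_n$ and $u_n=(q_n-q_{n+1})/h_n$. If $h_n=0$, put $q_{n+1}=q_n$ and $u_n=g_n$. In both cases
$$q_{n+1}=q_n-h_nu_n,\qquad u_n-Bq_n\in Aq_{n+1},\qquad g_{n+1}:=u_n+Bq_{n+1}-Bq_n\in Mq_{n+1}.$$
For $B=0$, parts (i) and (iii) of the next lemma go back to [4].

**Lemma 2.4.** *Every orbit has the following properties.*

(i) *$\|g_{n+1}\|\le\|u_n\|\le\|g_n\|$.*

(ii) *If $h_n\le\bar h<2\gamma$, then $\sum\|u_{n+1}-u_n\|^2\le C\|g_N\|^2$, where $C$ depends only on $\bar h/\gamma$.*

(iii) *If $\Omega\ne\emptyset$ and*
$$\sum h_n^2=\infty,\qquad\sum h_n(2\gamma-h_n)=\infty, \tag{2.1}$$
*then $g_n\to0$.*

*Proof.* Since $g_n-Bq_n\in Aq_n$, monotonicity gives $\langle g_n-u_n,u_n\rangle\ge0$. Hence $\|u_n\|^2+\|g_n-u_n\|^2\le\|g_n\|^2$. Together with Lemma 2.3(ii), this proves (i). Summing the two inequalities bounds $\sum\|g_n-u_n\|^2+(2\gamma/\bar h-1)\sum\|g_{n+1}-u_n\|^2$ by $\|g_N\|^2$, which proves (ii).

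For (iii), fix $z\in\Omega$ and put $b_n=Bq_n-Bz$. Then
$$\langle u_n,q_{n+1}-z\rangle\ge\langle b_n,q_{n+1}-z\rangle\ge\gamma\|b_n\|^2-h_n\langle b_n,u_n\rangle,$$
and therefore
$$h_n^2\|u_n-b_n\|^2+h_n(2\gamma-h_n)\|b_n\|^2\le\|q_n-z\|^2-\|q_{n+1}-z\|^2 .$$
Both terms on the left are summable. Suppose that $\|u_n\|\downarrow3\ell>0$. By (2.1), $\limsup\|b_n\|\ge3\ell$ and $\liminf\|b_n\|=0$.

On $\mathcal I=\{n:\|b_n\|\le2\ell\}$ we have $\|u_n-b_n\|\ge\ell$, so $h_n\to0$ along $\mathcal I$. Consequently $\sum_{n\in\mathcal I'}h_n<\infty$, where $\mathcal I'=\{n:\ell\le\|b_n\|\le2\ell\}$. There are arbitrarily large $m<n$ with $\|b_m\|<\ell$, $\|b_n\|>2\ell$ and all intermediate indices in $\mathcal I'$. As $B$ is $1/\gamma$-Lipschitz,
$$\ell\le\|b_n-b_m\|\le\frac{\|g_N\|}{\gamma}\Big(h_m+\sum_{j\in\mathcal I',\,j>m}h_j\Big).$$
The right side tends to $0$, a contradiction. ∎

**Lemma 2.5.** *Let $\Omega\neq\emptyset$, $y_n\in H$, $h_n\in[0,2\gamma]$, and let $\sigma_n,s_n\ge0$ satisfy $\sum\sigma_ns_n^2<\infty$. Suppose that for each $k$ there is an orbit $(q^k_n,g^k_n)_{n>k}$ with steps $h_n$ such that $\|g^k_{k+1}\|\le s_k$ and*
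$$\|y_n-q_n^k\|^2\le\eta_k+Cs_k^2\sum_{k<j<n}\sigma_j\qquad(n>k), \tag{2.2}$$
*where $\eta_k\to0$ and $C$ is fixed. If $\sum\sigma_n=\infty$, or if (2.1) holds, then $\omega_w(y_n)\subset\Omega$.*

*Proof.* Put $\Delta_n=\inf\{\|y_n-q\|^2+\|g\|^2:g\in Mq\}$. By Fact 1, it suffices to prove $\Delta_n\to0$.

Suppose $\sum\sigma_n=\infty$. For large $n$, let $m$ be the largest index with $\sum_{j=m}^{n-1}\sigma_j\ge1$. Then $m\to\infty$ with $n$. Choose $k\in[m,n-1]$ minimizing $s_k$. We have $s_k^2\le\sum_{j\ge m}\sigma_js_j^2$ and $\sum_{k<j<n}\sigma_j<1$. By Lemma 2.4(i), $\Delta_n\le\eta_k+(C+1)s_k^2\to0$.

Otherwise $S_k=\sum_{j>k}\sigma_j$ is finite and (2.1) holds. Lemma 2.4(iii) gives $\limsup_n\Delta_n\le\eta_k+Cs_k^2S_k$ for every $k$. The claim follows because
$$\inf_{k>m}s_k^2S_k\le S_m\inf_{k>m}s_k^2\le\sum_{j>m}\sigma_js_j^2\to0\qquad(m\to\infty).\qquad∎$$

**Lemma 2.6.** *For $n\ge2$, let $\theta_n\in[0,1]$ and $\lambda_n,\xi_n,D_n\ge0$ satisfy $\sum\xi_n^2<\infty$ and*
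$$D_{n+1}\le(1-\theta_n)D_n+\sqrt{\lambda_n}\,\xi_n,\qquad \sum_{j=m}^n\lambda_j\le K'\Big(1+\sum_{j=m}^n\theta_j\Big)\quad(2\le m\le n).$$
*Then $\sum\lambda_nD_n^2\le C(D_2^2+\sum\xi_n^2)$, where $C$ depends only on $K'$. If $\sum\theta_n=\infty$, then $D_n\to0$.*

*Proof.* For $1\le j<n$, put $\Pi_{j,n}=\prod_{j<i<n}(1-\theta_i)$. Fix one of the two indices and an integer $l\ge0$. The values $\ge2$ of the other index for which $\sum_{j<i<n}\theta_i\in[l,l+1)$ form an interval. On it $\Pi_{j,n}\le e^{-l}$, the $\theta$'s sum to at most $2$, and so the $\lambda$'s sum to at most $3K'$. Hence
$$\sum_{j=2}^{n-1}\Pi_{j,n}\lambda_j\le5K',\qquad\sum_{n>j}\Pi_{j,n}\lambda_n\le5K'.$$
Put $\xi_1=D_2$. Iterating the recursion and applying Cauchy–Schwarz gives
$$D_n^2\le(1+5K')\sum_{j=1}^{n-1}\Pi_{j,n}\xi_j^2 .$$
Multiplying by $\lambda_n$ and summing proves the first claim. The second follows by dominated convergence. ∎

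## 3. Main Results

### 3.1. Motivation of the Comparison Technique

For a sequence generated by (1.1), write
$$d_n=x_n-x_{n-1},\qquad r_n=w_n-x_{n+1}=\tau_nv_n,\qquad\text{so that}\qquad d_{n+1}=-(1-\theta_n)d_n-r_n. \tag{3.1}$$
Let $p_n\ge0$ solve the backward recursion
$$1-p_n=(1-\theta_n)p_{n+1}. \tag{3.2}$$
For $\theta_n\ge1$ these are the weights used by Attouch and Cabot [2]. Define $h_n=p_{n+1}\tau_n$, $y_n=x_n-(1-p_n)d_n$ and
$$E_n(q)=p_n\|x_n-q\|^2+(1-p_n)\|x_{n-1}-q\|^2=\|y_n-q\|^2+p_n(1-p_n)\|d_n\|^2. \tag{3.3}$$
By (3.1) and (3.2), $y_{n+1}=y_n-h_nv_n$. This suggests comparing $y_n$ with an orbit with steps $h_n$. The next lemma does so without any margin between $\tau_n$ and $2\gamma$.

**Lemma 3.1.** *Assume $\tau_n\le2\gamma$ and $h_n\le2\gamma$. For $q\in H$ and $z\in\Omega$,*
$$E_n(q)-E_{n+1}(q)=p_{n+1}\big(\|w_n-q\|^2-\|x_{n+1}-q\|^2\big)+\theta_n(1-p_n)\|d_n\|^2, \tag{3.4}$$
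$$E_n(z)-E_{n+1}(z)\ge p_{n+1}\Big(1-\frac{\tau_n}{2\gamma}\Big)\|r_n\|^2+\theta_n(1-p_n)\|d_n\|^2. \tag{3.5}$$
*For every orbit with steps $h_n$,*
$$E_{n+1}(q_{n+1})\le E_n(q_n)-\theta_n(1-p_n)\|d_n\|^2-(1-p_{n+1})\big(2h_n\langle u_n,d_{n+1}\rangle+h_n^2\|u_n\|^2\big). \tag{3.6}$$

*Proof.* By (3.2), the left side of (3.4) equals
$$p_{n+1}\big(\theta_n\|x_n-q\|^2+(1-\theta_n)\|x_{n-1}-q\|^2-\|x_{n+1}-q\|^2\big).$$
The first two terms in the bracket add up to $\|w_n-q\|^2+\theta_n(1-\theta_n)\|d_n\|^2$, which proves (3.4). Next,
$$\|w_n-q\|^2-\|x_{n+1}-q\|^2=2\langle r_n,x_{n+1}-q\rangle+\|r_n\|^2 .$$
Lemma 2.3(i) with $u=0$ and $q=q'=z$ now gives (3.5).

For (3.6), apply (3.4) at $q=q_{n+1}$ and use
$$E_n(q_{n+1})-E_n(q_n)=2h_n\langle u_n,y_n-q_{n+1}\rangle-h_n^2\|u_n\|^2,\qquad y_n-x_{n+1}=p_{n+1}r_n-(1-p_{n+1})d_{n+1}.$$
These show that the left side of (3.6) minus its right side equals
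$$-2h_n\langle v_n-u_n,x_{n+1}-q_{n+1}\rangle-p_{n+1}\|r_n-h_nu_n\|^2 .$$
By Lemma 2.3(i), this is at most $p_{n+1}\big(\frac{\tau_n}{2\gamma}-1\big)\|r_n-h_nu_n\|^2\le0$. ∎

### 3.2. Conventions and Algorithms

The number $\gamma$ is fixed. A *problem* is a triple $(H,A,B)$ with the following properties.

**C1.** $A$ is maximal monotone and $B$ is $\gamma$-cocoercive on the real Hilbert space $H$.

**C2.** $\Omega\ne\emptyset$.

Both algorithms below come from [16]. They start from arbitrary $x_0,x_1\in H$ and use steps $\tau_n>0$.

**Algorithm 3.1.** For $n\ge1$, compute $w_n$ and $x_{n+1}$ by (1.1).

**Algorithm 3.2.** For $n\ge1$, compute $w_n$ as in (1.1) and put $x_{n+1}=(1-\alpha_n-\beta_n)w_n+\alpha_nT_{\tau_n}w_n$.

For Algorithm 3.1 we consider three regimes.

**(I)** $\underline\theta:=\inf\theta_n>0$, $\theta_n\le1$ and $\tau_n\le2\gamma$.

**(II)** For some $a\in[0,1/3)$, we have $|\theta_n-1|\le a$ and $\sup\tau_n<2\gamma(1-3a)/(1-a)^2$.

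**(III)** $\theta_n\in[0,1]$, $\sup\tau_n<2\gamma$, and for some $K$,
$$\sum_{j=m}^n\rho_j^2\le K\Big(1+\sum_{j=m}^n\theta_j\Big)\quad(2\le m\le n),\qquad\text{where }\rho_j=\frac{|\tau_j-\tau_{j-1}|}{\min\{\tau_j,\tau_{j-1}\}}. \tag{3.7}$$

No monotonicity or regularity is required in (I) or (II). The upper bound on the steps in (II) is the one known for constant inertia [11, 12].

Condition (3.7) holds for *every* $\{\theta_n\}\subset[0,1]$ when $\sum\rho_n^2<\infty$, for instance for constant steps or for $\tau_n=\gamma n^{-t}$. It also holds for *every* $\{\tau_n\}\subset(\epsilon,2\gamma-\epsilon)$ when $\inf_n(\theta_n+\dots+\theta_{n+L})>0$ for some $L$.

### 3.3. Convergence Analysis

**Theorem 3.2.** *Assume one of* (I), (II), (III), *and consider the conditions*
$$\sum_n\theta_n=\infty,\qquad\sum_n\tau_n^2=\infty,\qquad\sum_n\tau_n(2\gamma-\theta_{n+1}\tau_n)=\infty. \tag{3.8}$$

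(a) *If (3.8) holds, then for every problem and all initial points, Algorithm 3.1 converges weakly to a point of $\Omega$.*

(b) *If the second or third series converges, there is a linear problem in $\mathbb R^2$ with $\Omega=\{0\}$, and there are initial points, for which $x_n\not\to0$.*

(c) *If the first series converges, choose $N$ with $\theta_n<1$ for $n\ge N$. For $A=B=0$, the algorithm started at index $N$ from $x_{N-1}\ne x_N$ has no weak limit.*

*Thus (3.8) is necessary and sufficient for weak convergence to a solution for all problems, initial points and starting indices.*

The starting index matters only in (c). It plays no role in (I) and (II), or when all $\theta_n<1$.

*Proof.* Below, $C$ denotes constants depending only on $\gamma$ and the parameter sequences. Fix $z\in\Omega$ and put $X_n=|1-\theta_n|\,\|d_n\|^2$. In (I) let $a=1-\underline\theta$. Then $|1-\theta_n|\le a<1$ in both (I) and (II), and (3.1) and convexity give
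$$\|d_{n+1}\|^2\le X_n+\frac{\|r_n\|^2}{1-a}. \tag{3.9}$$

**Step 1. Weights and energy bounds.** In (I) and (III), the map $p\mapsto1-(1-\theta_n)p$ sends $[0,1]$ into $[\theta_n,1]$. Solve (3.2) backwards from $p_N=1$, let $N\to\infty$, and pass to a diagonal subsequence. We obtain a solution with
$$\theta_n\le p_n\le1,\qquad p_n+p_{n+1}\ge1. \tag{3.10}$$
Here $E_n(z)\ge0$, so both terms on the right of (3.5) are summable.

In (I), we have $\theta_n(1-p_n)\ge\underline\theta^2(1-\theta_n)$, whence $\sum X_n<\infty$. Moreover,
$$h_n\ge\underline\theta\tau_n,\qquad 2\gamma-h_n=(2\gamma-\tau_n)+(1-\theta_{n+1})p_{n+2}\tau_n\ge\underline\theta(2\gamma-\theta_{n+1}\tau_n).$$
Thus (3.8) implies (2.1).

In (II), take $p_n=1+\sum_{j\ge n}\prod_{i=n}^j(\theta_i-1)$, so that $|p_n-1|\le a/(1-a)<1/2$. Then $h_n\ge\tau_n/2$. Also $\sup h_n<2\gamma$, because $1-3a\le(1-a)^3$. Again (3.8) implies (2.1). Put
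$$\mu=(1-a)\Big(1-\frac{\sup\tau_n}{2\gamma}\Big)>\frac{a(1+a)}{1-a},\qquad F_n=E_n(z)+\mu p_n\|d_n\|^2 .$$
Since $\mu\ge p_n-1$, (3.3) gives $F_n\ge\|y_n-z\|^2$. By (3.2), (3.5) and (3.9),
$$F_n-F_{n+1}\ge\big[\mu(p_n-|1-p_n|)+\theta_n(1-p_n)\big]\|d_n\|^2 .$$
If $p_n\ge1$, the bracket is at least $\mu-a(1+a)/(1-a)>0$. If $p_n<1$, it is at least $\mu(1-3a)/(1-a)>0$. Hence $\sum\|d_n\|^2\le CF_1$, and so $\sum X_n<\infty$.

In all three regimes,
$$\sup_n\|x_n-z\|\le C\max\{\|x_0-z\|,\|x_1-z\|\}. \tag{3.11}$$
In (II) this follows from the bounds just proved. In (I) and (III) it follows from Fact 2 and convexity.

In Steps 2 and 3 we assume (3.8). For each $k$, let $(q_n,g_n)_{n>k}$ be the orbit with steps $h_n$ starting from
$$q_{k+1}=x_{k+1},\qquad g_{k+1}=v_k+Bx_{k+1}-Bw_k .$$
Put $s_k=\|v_k\|$. Lemmas 2.3(ii) and 2.4(i) give $\|u_n\|\le\|g_{k+1}\|\le s_k$ for $n>k$.

**Step 2. Proof of (a) in (I) and (II).** Put $\sigma_n=|1-\theta_{n+1}|\tau_n^2$. By (3.1), $\sigma_ns_n^2\le2X_n+2X_{n+1}$, which is summable. Since $|1-p_n|\le C|1-\theta_n|$, we have
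$$\big|E_n(q)-\|y_n-q\|^2\big|\le CX_n,\qquad\|x_n-y_n\|^2\le CX_n, \tag{3.12}$$
and (3.6) gives
$$E_{j+1}(q_{j+1})-E_j(q_j)\le C(X_j+X_{j+1}+\sigma_js_k^2).$$
Sum over $k<j<n$ and use (3.12) at both ends:
$$\|y_n-q_n\|^2\le C\sum_{j>k}X_j+Cs_k^2\sum_{k<j<n}\sigma_j .$$
This is (2.2), and (2.1) holds by Step 1. Lemma 2.5 yields $\omega_w(y_n)\subset\Omega$.

By (3.5) and (3.12), $E_{n+1}(z)\le E_n(z)+CX_n$ and $E_n(z)$ is bounded below. Thus $E_n(z)$ converges, and so does $\|y_n-z\|$. Lemma 2.1 and $x_n-y_n\to0$ give the conclusion.

**Step 3. Proof of (a) in (III).** Now $\sum X_n$ may diverge. We first show that $d_n\to0$. For $n\ge2$ define $\xi_n\ge0$ by
$$\xi_n^2=p_n\|r_{n-1}\|^2+p_{n+1}\|r_n\|^2 .$$
By Step 1, $\sum\xi_n^2<\infty$. By (3.10),
$$\min\{\|r_{n-1}\|,\|r_n\|\}\le\xi_n,\qquad\theta_n\|r_{n-1}\|\le\sqrt{\theta_n}\,\xi_n .$$
Since $d_{n+1}=T_{\tau_n}w_n-T_{\tau_{n-1}}w_{n-1}$, Lemma 2.3(iii), applied at either $w_n$ or $w_{n-1}$, gives
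$$\|d_{n+1}\|\le\|w_n-w_{n-1}\|+\rho_n\xi_n .$$
From (3.1),
$$w_n-w_{n-1}=(1-\theta_n)(1-\theta_{n-1})d_{n-1}-\theta_nr_{n-1}.$$
Consequently $D_n=\max\{\|d_n\|,(1-\theta_{n-1})\|d_{n-1}\|\}$ satisfies
$$D_{n+1}\le(1-\theta_n)D_n+(\sqrt{\theta_n}+\rho_n)\xi_n .$$
By (3.7), Lemma 2.6 applies with $\lambda_n=2(\theta_n+\rho_n^2)$. Without using (3.8), it gives
$$\sum_{n\ge2}(\theta_n+\rho_n^2)\|d_n\|^2\le C\Big(\|d_1\|^2+\|d_2\|^2+\sum_np_{n+1}\|r_n\|^2\Big)<\infty. \tag{3.13}$$
Since $\sum\theta_n=\infty$, it also gives $d_n\to0$.

Next put $f_j=p_j(1-p_j)d_j$ and $e_j=\tau_jf_{j+1}$. By (3.3) and (3.6),
$$\|y_n-q_n\|^2\le\|d_{k+1}\|^2-2\sum_{k<j<n}\langle u_j,e_j\rangle. \tag{3.14}$$
Consecutive vectors $e_j$ nearly cancel. Indeed, (3.1) and (3.2) give
$$f_j+f_{j+1}=\theta_jp_{j+1}(1-p_j)d_j-p_{j+1}(1-p_{j+1})r_j .$$
As $e_{j-1}+e_j=\tau_j(f_j+f_{j+1})+(\tau_{j-1}-\tau_j)f_j$, it follows that
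$$\|e_{j-1}+e_j\|\le\tau_j\zeta_j,\qquad\zeta_j=(\theta_j+\rho_j)\|d_j\|+p_{j+1}\|r_j\|,$$
and $\sum\zeta_j^2<\infty$ by (3.13). For $n\ge k+2$ we have the identity
$$2\sum_{k<j<n}\langle u_j,e_j\rangle=\langle u_{k+1},e_{k+1}\rangle+\langle u_{n-1},e_{n-1}\rangle+\sum_{j=k+2}^{n-1}\big(\langle u_{j-1},e_{j-1}+e_j\rangle+\langle u_j-u_{j-1},e_j\rangle\big).$$
Use $\|e_j\|\le\tau_j\|d_{j+1}\|$, Cauchy–Schwarz and Lemma 2.4(ii). The absolute value of this expression is at most
$$\varepsilon_ks_k\Big(\sum_{k<j<n}\tau_j^2\Big)^{1/2},\qquad\text{where }\varepsilon_k=C\sup_{j>k}\|d_j\|+\Big(\sum_{j>k}\zeta_j^2\Big)^{1/2}\to0 .$$

Now put $\sigma_j=p_{j+1}\tau_j^2$, so that $\sum\sigma_js_j^2<\infty$. By (3.7), $\{\rho_j\}$ is bounded. Hence (3.10) gives $\tau_j^2\le C(\sigma_{j-1}+\sigma_j)$, and $\sum\sigma_j=\infty$. From (3.14),
$$\|y_n-q_n\|^2\le\big(\|d_{k+1}\|^2+\varepsilon_k^2+C\sigma_ks_k^2\big)+Cs_k^2\sum_{k<j<n}\sigma_j .$$
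The bracket tends to $0$, so Lemma 2.5 gives $\omega_w(y_n)\subset\Omega$. Finally, $E_n(z)$ is nonincreasing and $d_n\to0$. Thus $\|y_n-z\|$ converges and $x_n-y_n\to0$, and Lemma 2.1 applies.

**Step 4. Proof of (b).** Identify $\mathbb R^2$ with $\mathbb C$. Take $x_0=x_1=1$ and $\omega\in(0,1)$, so that $E_1(0)=1$. In (I) and (II), multiplying (3.9) by $|1-\theta_{n+1}|$ and summing gives
$$\sum X_n\le(1-a)^{-2}\sum|1-\theta_{n+1}|\,\tau_n^2|v_n|^2. \tag{3.15}$$

Suppose $\sum\tau_n^2<\infty$. Let $Ax=i\omega x$ and $B=0$. Then $v_n=i\omega x_{n+1}$, so $|v_n|\le C\omega$ by (3.11). Also $|w_n|^2-|x_{n+1}|^2=\tau_n^2|v_n|^2$. Sum (3.4) with $q=0$. Bound the last term by (3.15), or in (III) by (3.13) with $d_1=0$ and $d_2=-r_1$. This gives
$$E_n(0)\ge1-C\omega^2\sum_j\tau_j^2 .$$
For small $\omega$ we have $E_n(0)\ge1/2$ for all $n$, so $x_n\not\to0$.

Suppose the third series converges. In (II) and (III), $\sup\theta_{n+1}\tau_n<2\gamma$; for (II), note that $(1+a)(1-3a)\le(1-a)^2$. Hence $\sum\tau_n<\infty$, and the preceding example applies.

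In (I), let $A=0$ and $Bx=(1-e^{i\omega})x/(2\gamma)$. Then $\langle Bx,x\rangle=\gamma|Bx|^2$ and $v_n=Bw_n$. Therefore $|v_n|\le C\omega$ and $|w_n|^2-|x_{n+1}|^2=\tau_n(2\gamma-\tau_n)|v_n|^2$. By (3.4) and (3.15),
$$E_n(0)\ge1-C\omega^2\sum_j\big[\tau_j(2\gamma-\tau_j)+(1-\theta_{j+1})\tau_j^2\big].$$
The last sum is exactly the third series. Again $x_n\not\to0$ for small $\omega$.

**Step 5. Proof of (c).** For $A=B=0$ we have $d_n=(-1)^{n-N}\prod_{j=N}^{n-1}(1-\theta_j)\,d_N$. The product has a positive limit, so $d_n$ does not tend weakly to $0$. ∎

We turn to Algorithm 3.2. Given $\beta_n\in(0,1)$, define positive numbers by
$$c_0=c_1=1,\qquad c_{n+1}=(1-\beta_n)\big(\theta_nc_n+(1-\theta_n)c_{n-1}\big).$$

**Theorem 3.3.** *Let $\theta_n\in[0,1]$, $\tau_n\in(0,2\gamma]$ and $\alpha_n,\beta_n\in(0,1)$. Assume $\liminf\alpha_n(1-\alpha_n)>0$ and $\beta_n/\tau_n^2\to0$. Then Algorithm 3.2 converges strongly to the minimum-norm solution $P_\Omega(0)$, for all problems and initial points, if and only if $c_n\to0$. This holds in particular if $\sum\min\{\beta_n,\beta_{n+1}\}=\infty$ or $\sum\theta_{n+1}\beta_n=\infty$.*

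*Proof.* For $H=\mathbb R$, $A=B=0$ and $x_0=x_1=1$, we have $x_n=c_n$. This proves necessity.

For sufficiency, let $z=P_\Omega(0)$. For large $n$ we have $\alpha_n+\beta_n<1$, and then
$$\|x_{n+1}-z\|\le(1-\beta_n)\|w_n-z\|+\beta_n\|z\| .$$
Thus the iterates are bounded. Put $v_n=(w_n-T_{\tau_n}w_n)/\tau_n$ and $w_n'=w_n-\alpha_n\tau_nv_n$. By Fact 2,
$$\|w'_n-z\|^2\le\|w_n-z\|^2-\alpha_n(1-\alpha_n)\tau_n^2\|v_n\|^2 .$$
Expand $x_{n+1}-z=(w_n'-z)-\beta_nw_n$ and apply Young's inequality to the term $2\beta_n\alpha_n\tau_n\langle w_n,v_n\rangle$. For some $c,C>0$ and all large $n$,
$$\|x_{n+1}-z\|^2\le(1-\beta_n)\|w_n-z\|^2+\beta_nb_n,\qquad b_n=-2\langle z,w_n-z\rangle+C\beta_n-c\frac{\tau_n^2}{\beta_n}\|v_n\|^2 .$$

Suppose $b_n\ge\varepsilon>0$ along a subsequence. Then $v_n\to0$ along it. By Lemma 2.3(ii) and Fact 1, a further subsequence of $\{w_n\}$ converges weakly to some $q\in\Omega$. Since $\langle z,q-z\rangle\ge0$, this is a contradiction.

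Hence, for each $\varepsilon>0$, we have $b_n\le\varepsilon$ eventually. Convexity and induction then give $\|x_n-z\|^2\le\varepsilon+L_\varepsilon c_n$ for some constant $L_\varepsilon$. So $c_n\to0$ implies $x_n\to z$.

Finally, $m_n=\max\{c_n,c_{n-1}\}$ is nonincreasing, and
$$c_{n+1}\le(1-\beta_n)m_n,\qquad c_{n+2}\le(1-\beta_{n+1})(1-\theta_{n+1}\beta_n)m_n .$$
Thus $m_{n+2}\le(1-\kappa_n)m_n$ with $\kappa_n=\max\{\min\{\beta_n,\beta_{n+1}\},\theta_{n+1}\beta_n\}$. If $\sum\kappa_n=\infty$, the sum diverges over one parity class, and $m_n\to0$. ∎

**Remark 3.4.** Theorem 3.2 of [16] treats the cases $\liminf\theta_n(1-\theta_n)>0$, $\theta_n\equiv1$ and $\theta_n\equiv0$. Theorem 3.3 contains the first two. It shows that the third requires both $\sum\beta_{2n}$ and $\sum\beta_{2n+1}$ to diverge.

## 4. Applications

### 4.1. The Inertial Proximal Algorithm

**Theorem 4.1.** *Let $\sup|a_n|<1/3$, and let $\tau_n>0$ be arbitrary. The iteration*
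$$x_{n+1}=J^A_{\tau_n}\big(x_n+a_n(x_n-x_{n-1})\big)$$
*converges weakly to a zero of $A$, for every maximal monotone $A$ having a zero and all initial points, if and only if $\sum\tau_n^2=\infty$.*

*Proof.* Take $B=0$ and $\theta_n=1+a_n$. For bounded steps, this is regime (II) with $\gamma$ large.

For unbounded steps, note that when $B=0$, Lemmas 2.3(i) and 3.1 hold for all step sizes with $1/\gamma$ replaced by $0$. In Lemma 2.3(ii) we have $g=v$. In Lemma 2.4, $\|u_n\|$ is nonincreasing and $\sum h_n^2\|u_n\|^2<\infty$, so (2.1) can be replaced by $\sum h_n^2=\infty$ there and in Lemma 2.5. The upper bound on the steps is used nowhere else in Step 1 (now with $\mu=1-a$), in Step 2, or in the first example of Step 4. ∎

### 4.2. Variational Inequality Problem

Let $Q\subset H$ be nonempty, closed and convex. We seek $x^*\in Q$ with $\langle Bx^*,x-x^*\rangle\ge0$ for all $x\in Q$. The memory term makes the limiting step $2\gamma$ usable.

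**Theorem 4.2.** *Let $\inf\theta_n>0$ and $\theta_n\le1$. The iteration $x_{n+1}=P_Q(w_n-2\gamma Bw_n)$, with $w_n$ as in (1.1), converges weakly to a solution for every solvable variational inequality with $\gamma$-cocoercive $B$ and all initial points if and only if $\sum(1-\theta_n)=\infty$.*

*Proof.* Apply regime (I) with $A$ the normal cone of $Q$. The second example of Step 4 corresponds to $Q=\mathbb R^2$. ∎

## 5. Examples

**Example 5.1.** Let $\theta_n=(n+1)^{-s}$ and $\tau_n=\gamma n^{-t}$, with $s>0$ and $t\ge0$. By regime (III), Algorithm 3.1 converges for all problems exactly when $s\le1$ and $t\le1/2$.

In regime (I), take $\theta_n\equiv1$, $\tau_{2n}=2\gamma$ and $\tau_{2n-1}=\gamma/n$. Convergence holds for all problems, although each of the two interlaced step sequences fails when used alone.

**Example 5.2.** Condition (3.7) cannot be deleted, even for the steps allowed in [16].

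*There are a maximal monotone $A$ on $\ell^2$ with $0\in A0$, steps $\tau_n\in\{1,2\}$, and $\theta_n\in\{0,\frac12,1\}$ with $\sum\theta_n=\infty$, for which Algorithm 3.1 with $B=0$ generates a sequence with no weak limit.*

With $\gamma=2$, all three series in (3.8) diverge. As in Hundal's example [8], the iterates travel slowly along an orthonormal sequence.

*A monotone set in $\mathbb R^4$.* Put $\omega=\pi/30$, $\kappa=\sin(2\pi/5)$, and
$$\varphi(t)=\omega\min\{3t,t+10\},\qquad\Gamma(t)=(\cos\varphi(t),\sin\varphi(t),1,0)\qquad(0\le t\le20).$$
Dots denote left derivatives. Thus $\dot\varphi=3\omega$ until $\varphi(5)=\pi/2$, and then $\dot\varphi=\omega$ until $\varphi(20)=\pi$. Let $m=\frac12(\Gamma(4)+\Gamma(8))=(0,\kappa,1,0)$. For small $\delta\ge0$, set
$$V=\omega(-2\kappa,\kappa,-1,\delta),\qquad\Lambda(t)=m+tV\quad(0\le t\le\delta),$$
$$Z=\{\lambda\Gamma(20)+(0,0,0,\mu):\lambda,\mu\in[0,1]\}.$$
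Let $G$ consist of the pairs $(\Gamma(t),-\dot\Gamma(t))$ for $t>0$, the pairs $(\Lambda(t),-V)$, and the pairs $(P,0)$ for $P\in Z$. We have
$$\langle\dot\Gamma(t)-\dot\Gamma(t'),\Gamma(t)-\Gamma(t')\rangle=(\dot\varphi(t)-\dot\varphi(t'))\sin(\varphi(t)-\varphi(t'))\le0,$$
$$\langle\dot\Gamma,P-\Gamma\rangle=\lambda\dot\varphi\sin\varphi\ge0 .$$
For $\delta=0$ we also have
$$\langle V-\dot\Gamma,\Gamma-m\rangle=\omega\kappa(|\cos\varphi|+\sin\varphi-\kappa)\ge\omega\kappa(1-\kappa)>0,$$
$$\langle V,P-m\rangle=\omega\big(\lambda(2\kappa-1)+1-\kappa^2\big)\ge\omega(1-\kappa^2)>0 .$$
The last two expressions change by $O(\delta)$ when $\delta>0$ and $m$ is replaced by $\Lambda(t)$. We may therefore fix $\delta=1/L$, with $L$ a large integer, so that $G$ is monotone and $\frac12\langle\Lambda(t),\Gamma(0)\rangle\in[0,1]$. By Lemma 2.2, $G$ has a monotone extension $\tilde G$ with full domain and bounded range.

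*The operator.* Let $e_0,e_1,f_1,e_2,f_2,\dots$ be an orthonormal basis of $\ell^2$. For $j\ge1$, define a linear isometry $U_j:\mathbb R^4\to\ell^2$ by
$$\Gamma(0)\mapsto\sqrt2e_j,\qquad\Gamma(20)\mapsto\sqrt2e_{j+1},\qquad(0,1,0,0)\mapsto f_j,\qquad(0,0,0,1)\mapsto e_0 .$$
Let $N$ be a large multiple of $2L$, and put $\epsilon_1=1/N$ and $\epsilon_{j+1}=\epsilon_j^2$. The operator
$$x\mapsto\Big\{\sum_j\epsilon_jU_jg_j:\ g_j\in\tilde G(U_j^*x)\Big\}$$
is monotone, and its value at $0$ contains $0$. Let $A$ be a maximal monotone extension of it.

Let $R$ be either of the curves $\Gamma,\Lambda$. For $i<j$ we have $U_i^*U_jR(t)\in Z$, so we may choose $g_i=0$. Hence, for $t>0$, the set $A(U_jR(t))$ contains a vector $-\epsilon_jU_j\dot R(t)+O(\epsilon_j^2)$. Here and below, the constants are independent of $j$ and $N$. Taylor's formula at $t+\tau\epsilon_j$ and the nonexpansiveness of $J_\tau^A$ give
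$$J^A_\tau U_jR(t)=U_jR(t+\tau\epsilon_j)+O(\epsilon_j^2),\qquad\tau\in\{1,2\}, \tag{5.1}$$
provided $R$ is defined at both times and $5\notin(t,t+\tau\epsilon_j)$.

*The parameters.* Start from $x_0=x_1=\sqrt2e_1$. We proceed in stages and assign a target point to each iterate. At the start of stage $j$, both current targets are $U_j\Gamma(0)$. The stage has three parts.

1. Take $8/\epsilon_j$ steps with $\theta=0$ and $\tau=2,1,2,1,\dots$. The two interlaced subsequences follow $U_j\Gamma$ at different speeds. The last two targets are $U_j\Gamma(8)$ and $U_j\Gamma(4)$, in this order.
2. Take $2\delta/\epsilon_j$ steps with $\tau=1$, the first with $\theta=\frac12$ and the rest with $\theta=0$. The targets are $U_j\Lambda(\epsilon_j),U_j\Gamma(4+\epsilon_j),\dots,U_j\Lambda(\delta),U_j\Gamma(4+\delta)$.
3. Take $(16-\delta)/\epsilon_j$ steps with $\theta=\tau=1$, following $U_j\Gamma$ to its end. Then replace both current targets by $U_j\Gamma(20)=U_{j+1}\Gamma(0)$, which moves them by $O(\epsilon_j)$.

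The time $5$ lies on all the grids used, so (5.1) applies at every step. The larger of the two current distances to the targets therefore grows by at most $O(\epsilon_j^2)$ per step, and by $O(\epsilon_j)$ during stage $j$. Every iterate is thus within $O(1/N)$ of its target.

The $e_0$-coordinate of the target equals $0$ infinitely often and equals $\omega\delta^2$ infinitely often. For large $N$, $\langle x_n,e_0\rangle$ has no limit. Part 3 ensures that $\sum\theta_n=\infty$. ∎

## 6. Conclusion

In each of the regimes (I)–(III), the three series in (3.8) decide whether the inertial-like method converges for all problems. The criterion involves only the parameters. It admits vanishing steps in every regime, and steps equal to $2\gamma$ in the first.

We have not characterized all sequences in $[0,1]\times(0,2\gamma]$. Example 5.2 shows that such a characterization must involve more than these three series.
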